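\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}

\title{FedAvg from Random Initialization:\\ Representation Learning at a Near-Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins, Hassani, Mokhtari and Shakkottai proved that Federated Averaging (FedAvg), run with population gradients and at least two local steps, recovers the subspace shared by a family of linear regression tasks. Their bound is $O(\kappa^6E_0^{-3}\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number of the tasks and $E_0$ is the initial overlap with the subspace. From a random start this is polynomial in the ambient dimension. We prove, under weaker hypotheses, that the contraction rate does not depend on $E_0$, so that the number of rounds from a random start is logarithmic in the dimension. We also allow larger steps and fewer clients per round. When the number of local steps is fixed and the mean task is not large compared with the spread of the tasks, $O(\kappa^2\log^3(e\kappa/E_0)\log(1/(\epsilon E_0)))$ rounds suffice. Conversely, there are instances on which FedAvg with two local steps needs order $\kappa^2\log(1/(\epsilon E_0))$ rounds at every step size. The proof represents each round as a step of a power iteration whose errors are small relative to the current signal in every direction.
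\end{abstract}

\section{Introduction}

In FedAvg \cite{mcmahan}, clients take several gradient steps from a common model and a server averages the results. When the clients have different tasks, the averaged model need not be good for any of them, but it is often a good starting point for fine-tuning. Collins, Hassani, Mokhtari and Shakkottai \cite{chms} explained this for linear tasks whose regressors lie in a common $k$-dimensional subspace of $\R^d$. They showed that two or more local steps drive the first layer of the model to that subspace, whereas one local step does not.

Their guarantee is effective only if the first layer is already correlated with the answer. Let $E_0$ be the squared cosine of the largest principal angle between the initial and true subspaces. Their step size is proportional to $E_0$, and their contraction rate is proportional to $E_0$ times the squared step size. A random subspace has expected $E_0$ at most $k/d$, so the resulting bound on the number of rounds grows at least like $(d/k)^3$. Unless all clients participate, the number required in each round also grows polynomially in $d$. Yet $d\gg k$ is the case in which a shared representation is useful. This leads to the question:
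\begin{quote}
\centering\emph{How many rounds does FedAvg need to find the representation\\ when it starts with no information about it?}
\end{quote}
We show that the dependence on $d$ is logarithmic. The algorithm, the population-gradient model and the assumptions on the tasks are those of \cite{chms}. Our contributions are the following.

\begin{itemize}
\item \textbf{Convergence from any nonzero overlap.} With step size $\alpha$, $\tau\ge2$ local steps and task diversity $\mu$, the squared distance after $t$ rounds is at most $(2/E_0)(1-(\tau-1)\alpha^2\mu^2)^t$. For fixed $\tau$, the step size can be chosen independently of $E_0$ and $d$.
\item \textbf{Better dependence on conditioning.} Up to absolute constants, our theorem contains the main theorem of \cite{chms}. For fixed $\tau$ and tasks that are centered, or whose mean is comparable to their spread, it lowers the factor $\kappa^6$ to $\kappa^2$, up to logarithms.
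\item \textbf{Lower bounds.} Our round bound is tight up to a constant at every step size that we allow. For $\tau=2$, no step size improves on $\kappa^2\log(1/(\epsilon E_0))$ rounds in the worst case.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
& Initial overlap $E_0$ & Random initialization\\
\midrule
Collins et al.\ \cite{chms} & $\kappa^6E_0^{-3}\log\frac1\epsilon$ & no better than $\kappa^6(d/k)^3\log\frac1\epsilon$\\[2pt]
Theorem \ref{thm}, all tasks & $\kappa^5\min\{\kappa,E_0^{-1/2}\}\log\frac1{\epsilon E_0}$ & $\kappa^6\log\frac d\epsilon$\\[2pt]
Theorem \ref{thm}, $\chi=O(1)$ & $\kappa^2\min\{\kappa,\log^3\frac{e\kappa}{E_0}\}\log\frac1{\epsilon E_0}$ & $\kappa^2\min\{\kappa,\log^3(\kappa d)\}\log\frac d\epsilon$\\[2pt]
Lower bound, $\tau=2$, $\chi=1$ & $\kappa^2\log\frac1{\epsilon E_0}$ & \\
\bottomrule
\end{tabular}
\caption{Order of the number of rounds to reach distance $\epsilon$, for fixed $\tau$. Upper bounds use the largest permitted step size. The parameter $\chi$ (Definition \ref{def:chi}) equals $1$ for centered tasks.}
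\label{tab}
\end{table}

\subsection{Related work}

The closest result is Theorem 1 of \cite{chms}, which builds on an analysis of MAML and ANIL \cite{maml}. We know of no later improvement of it. Y\"uksel, Boursier and Flammarion \cite{yuksel} remove the need for initial alignment for a different algorithm, first-order ANIL, whose inner loop changes only the head. They allow finite samples and an overparametrized model. Their main theorem is asymptotic, and it assumes infinitely many tasks with mean zero and isotropic covariance. Saunshi et al.\ \cite{saunshi} analyze Reptile when the shared subspace is one-dimensional.

Other algorithms are designed to recover the subspace. These include the method of moments \cite{tripuraneni}, alternating schemes \cite{fedrep,thekumparampil}, and the two-phase gradient method of Ding, Du and Fang \cite{ding}, which converges from a random start. They use spectral computations or a separate head for each task. FedAvg keeps one head, updates both layers locally and never orthonormalizes, so those analyses do not apply to it. Appendix \ref{app:rw} credits the techniques we use.

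\textbf{Notations.} The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\col(B)$ is the column space of $B$, and $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ or $a=O(b)$ if $|a|$ is at most an absolute constant times $b$.

\section{Problem Formulation}

There are $M$ clients. Client $i$ has a linear regression task with isotropic covariates and regressor $B_*w_{*,i}$, where $B_*\in\R^{d\times k}$ has orthonormal columns, $k<d$, and $w_{*,i}\in\R^k$. A model consists of a representation $B\in\R^{d\times k}$ and a head $w\in\R^k$. Up to an additive constant, its population loss on client $i$ is
\[
f_i(B,w)=\tfrac12\|Bw-B_*w_{*,i}\|^2 .
\]

\textbf{FedAvg.} In round $t$ the server draws a uniformly random set $\mathcal I_t$ of $m$ distinct clients. Each of them starts from $(B_t,w_t)$ and takes $\tau$ gradient steps of size $\alpha$ on $f_i$, in both variables simultaneously. The next model $(B_{t+1},w_{t+1})$ is the average of the $m$ results.

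\textbf{Representation learning.} The goal is to recover $\col(B_*)$. A new client who knows this space has only $k$ parameters left to fit.

\section{Main Results}

Let $\bar w_*=\frac1M\sum_iw_{*,i}$ and $\Sigma_*=\frac1M\sum_i(w_{*,i}-\bar w_*)(w_{*,i}-\bar w_*)^\top$. We make the two assumptions of \cite{chms}.

\begin{assumption}[Client normalization]\label{a1}
$\|w_{*,i}\|\le L$ for all $i\in[M]$.
\end{assumption}

\begin{assumption}[Client diversity]\label{a2}
$\Sigma_*\succeq\mu^2I$ for some $\mu>0$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{definition}[Client offset]\label{def:chi}
$\chi=1+\bar w_*^\top\Sigma_*^{-1}\bar w_*$.
\end{definition}

This is the least number with $\Sigma_*+\bar w_*\bar w_*^\top\preceq\chi\Sigma_*$, so $1\le\chi\le\kappa^2$. It is unchanged when an invertible linear map is applied to all heads. Poor conditioning alone therefore does not make it large.

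\begin{definition}[Principal angle distance]
For $B$ of rank $k$, $\dist(B,B_*)$ is the sine of the largest principal angle between $\col(B)$ and $\col(B_*)$. For $B$ of smaller rank it is $1$. We put $E_0=1-\dist^2(B_0,B_*)$.
\end{definition}

The admissible step sizes are described by
\[
\Gamma=\min\{\sqrt{\tau\chi},\,\kappa,\,E_0^{-1/2}\},\qquad
\Theta=\min\{\tau\chi,\,\kappa^2\log(e/E_0)\},\qquad
\Lambda=\log(e\tau\kappa/E_0).
\]

\begin{theorem}[FedAvg from any nonzero overlap]\label{thm}
There is an absolute constant $c>0$ with the following property. Let Assumptions \ref{a1} and \ref{a2} hold, and let $\tau\ge2$, $E_0>0$ and $\|w_0\|\le\frac12\mu\sqrt{\alpha E_0}$. Suppose that either
\begin{enumerate}[(a)]
\item $\|I-\alpha B_0^\top B_0\|\le c\sqrt{E_0}/\kappa$ and $R=\kappa\Gamma\Theta$, or
\item $\alpha B_0^\top B_0=I$ and $R=\tau^3\chi^5\Lambda^3$.
\end{enumerate}
Let $T\ge1$ and $\delta\in(0,1)$, and assume
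\[
\alpha^2\tau L^2\le c/R,\qquad m\ge\min\{M,\ c^{-1}\kappa^2R\log(4kT/\delta)\}.
\]
Then with probability at least $1-\delta$ (and surely if $m=M$),
\begin{equation}\label{eq:main}
\dist^2(B_t,B_*)\le\frac{2(1-E_0)}{E_0}\bigl(1-(\tau-1)\alpha^2\mu^2\bigr)^t\qquad\text{for all }t\le T.
\end{equation}
In particular, distance $\epsilon\le1/2$ is reached in $O\bigl(\frac1{\alpha^2\tau\mu^2}\log\frac1{\epsilon E_0}\bigr)$ rounds. At the largest permitted step size this is $O\bigl(\kappa^2R\log\frac1{\epsilon E_0}\bigr)$.
\end{theorem}

Section \ref{sec:sketch} outlines the argument and Appendix \ref{app:proof} gives all proofs. If $\sqrt\alpha B_0$ has orthonormal columns, both cases apply and we may take the smaller $R$. This gives the upper bounds in Table \ref{tab}.

\textbf{Comparison with the earlier guarantee.} Theorem 1 of \cite{chms} assumes
\[
\alpha^2\tau L^2=O(E_0^2/\kappa^4),\qquad\|I-\alpha B_0^\top B_0\|=O(\alpha^2\tau L^2\kappa^2),\qquad\|w_0\|=O(\alpha^{2.5}\tau L^3).
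\]
Its participation condition requires either $m=M$ or $m\gtrsim k\tau^2\kappa^6E_0^{-4}\log(kT)$. In case (a) we have $R\le\kappa^3E_0^{-1/2}\log(e/E_0)$ for every $\tau$ and $\chi$. So, up to absolute constants, each of those hypotheses implies ours, with the same failure probability. The conclusion in \cite{chms} is $O\bigl(\frac1{\alpha^2\tau\mu^2E_0}\log\frac1\epsilon\bigr)$ rounds. Theorem \ref{thm} moves $1/E_0$ inside the logarithm even at the same step size.

\textbf{Random initialization.} The overlap need not be known, because a crude lower bound on it is enough.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\epsilon,\delta\in(0,1/3)$. Fix $\tau\ge2$ and allow constants to depend on it. Let $w_0=0$, and let $\sqrt\alpha B_0$ be uniformly distributed among matrices with orthonormal columns. Put
\[
R'=\min\{\kappa\chi^{3/2},\ \chi^5\log^3(\kappa d/\delta)\}.
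\]
Take $\alpha^2L^2$ to be a sufficiently small constant times $1/R'$. Then for some $T=O(\kappa^2R'\log\frac d{\epsilon\delta})$ and $m_0=O(\kappa^2R'\log\frac{kT}\delta)$, every $m\ge\min\{M,m_0\}$ gives $\dist(B_T,B_*)\le\epsilon$ with probability at least $1-3\delta$.
\end{corollary}

\textbf{The rate cannot be improved.} The next result bounds the number of rounds from below, both at a given step size and over all step sizes.

\begin{proposition}[FedAvg lower bound]\label{prop}
Let $k\ge2$, $d\ge k+2$ and $E_0\in(0,1/2]$, and let $\kappa^2\ge\max\{16,2k\}$ be an integer. There are heads with $L/\mu=\kappa$ and $\chi=1$, and a matrix $\hat B_0$ with orthonormal columns and overlap $E_0$, such that the following holds. Run FedAvg from $(\hat B_0/\sqrt\alpha,0)$ with $m=M$, and suppose $\dist(B_T,B_*)\le\epsilon\le1/4$.
\begin{enumerate}[(i)]
\item If $\tau$ and $\alpha$ satisfy the hypotheses of Theorem \ref{thm}, then $T\gtrsim\frac1{\alpha^2\tau\mu^2}\log\frac1{\epsilon E_0}$.
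\item If $\tau=2$ and $\alpha>0$ is arbitrary, then $T\ge\frac{\kappa^2}{32}\log\frac1{\epsilon E_0}$.
\end{enumerate}
\end{proposition}

For $\tau=2$ and $\chi=O(1)$, the worst-case round complexity of FedAvg from a normalized initialization is thus determined up to the factor $\Lambda^3$. When $\chi$ or $\tau$ is large, we do not know the largest admissible step size, and our power of $\kappa$ may not be optimal. As in \cite{chms}, the theory does not cover finite-sample gradients.

\section{Intuitions and Proof Sketch}\label{sec:sketch}

Put $A_t=\sqrt\alpha B_t$, $v_t=\sqrt\alpha w_t$ and $\Sigma=\alpha^2\Sigma_*$. Let $X_t=B_*^\top A_t$, and let $Y_t$ be the component of $A_t$ orthogonal to $\col(B_*)$.

\textbf{Tracking the growth of the signal.} Suppose that $\tau=2$, $m=M$, $\bar w_*=0$ and $w_0=0$. Then a round of FedAvg is exactly Oja's subspace rule \cite{oja}:
\[
A_{t+1}=A_t+(I-A_tA_t^\top)B_*\Sigma B_*^\top A_t .
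\]
When the overlap is small, $\|Y_t\|$ hardly decreases, but $X_t$ grows geometrically. The proof in \cite{chms} follows $\|Y_t\|$. We follow $Z_t=Y_tX_t^{-1}$, whose norm is the tangent of the largest principal angle. For general FedAvg we prove
\[
Z_{t+1}=Z_t\bigl(I-S^{1/2}(I+N_t)S^{1/2}\bigr),
\]
where $S\succeq(\tau-1)\Sigma$ is fixed and $\|N_t\|$ is small after the first round.

\textbf{Errors must be relative.} The matrix $N_t$ is affected by $\Delta_t=I-A_t^\top A_t$, which can be much larger than the least singular value of $X_t$. A bound on $\|\Delta_t\|$ is therefore not enough. We show that $\Delta_tx$ is small, in a norm weighted by the tasks, compared with $\|\Sigma^{1/2}X_tx\|$ for every $x$. Directions with little signal then receive correspondingly little error.

\textbf{Averaging restores orthonormality.} Local gradient flow conserves $K_t=\Delta_t+v_tv_t^\top$. Accounting exactly for discretization and averaging gives
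\[
K_{t+1}=Q_tK_tQ_t+F_t,\qquad Q_t\approx I-X_t^\top\Sigma X_t,
\]
with a higher-order term $F_t$. The contraction by $Q_t$ is weak in directions that have not been learned, but $F_t$ is small in the same directions.

\textbf{Inductive argument.} To bound $x^\top K_nx'$, we move both test vectors backward through the matrices $Q_t$. We compare this trajectory with a second one whose total energy is controlled by the power iteration. This proves case (a). For case (b) we split the past into dyadic windows. On a window at lag $h$, the first test vector contributes about $\sqrt h$ and the second about $\sqrt{\Lambda/h}$. Only logarithmically many windows are needed, which removes the polynomial dependence on $\kappa$ from the step size.

\appendix

\section{Additional Related Work}\label{app:rw}

\textbf{Local updates.} We take three ideas from \cite{chms}: controlling $I-\alpha B_t^\top B_t$ by an induction within and across rounds, writing the averaged representation through products of rank-one updates, and splitting the local residual along the current column space. The conservation law behind $K_t$ is the standard balancedness property of linear networks \cite{du}.

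\textbf{Subspace iteration.} Global convergence of the continuous-time Oja flow is classical \cite{yan}. The tangent of the principal angle is the usual potential for perturbed power methods \cite{hardt}. Lemma \ref{lem:gapfree} is an analogue of gap-free bounds for such methods \cite{musco,allenzhu}. The forward and backward splitting in Lemma \ref{lem:stab} is the classical Lyapunov--Perron argument.

\section{Proofs of the Main Results}\label{app:proof}

\subsection{Proof of Theorem \ref{thm}}

Rotate $\R^d$ so that $B_*$ consists of the first $k$ standard basis vectors, and identify $b\in\R^k$ with $B_*b\in\R^d$. Within round $t$, the symbol $\E$ denotes the average over $i\in\mathcal I_t$, and the client index is suppressed. We use the following notation.

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$A_t,\ v_t,\ b_i$ & $\sqrt\alpha B_t,\quad\sqrt\alpha w_t,\quad\alpha w_{*,i}$\\
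$\ell,\ \sigma,\ \eta,\ \beta$ & $\alpha L,\quad\alpha\mu,\quad\tau\ell^2,\quad(\tau-1)\sigma^2$\\
$\bar b,\ \Sigma,\ \Omega,\ S$ & $\alpha\bar w_*,\quad\alpha^2\Sigma_*,\quad\Sigma+\bar b\bar b^\top,\quad(\tau-1)\Omega+\bar b\bar b^\top$\\
$\bar b_t,\ \Sigma_t,\ \Omega_t$ & $\E b,\quad\E(b-\bar b)(b-\bar b)^\top,\quad\E bb^\top$\\
$X_t,\ Y_t,\ Z_t$ & first $k$ rows of $A_t$,\quad remaining rows,\quad $Y_tX_t^{-1}$\\
$G_t,\ \Delta_t,\ K_t$ & $A_t^\top A_t,\quad I-G_t,\quad\Delta_t+v_tv_t^\top$\\
$W_t,\ V_t,\ Q_t$ & $\Sigma^{1/2}X_t,\quad X_t^\top\Sigma_tX_t,\quad I-V_t$\\
$g_t,\ \dist_t$ & $X_t^\top\bar b-G_tv_t,\quad\dist(B_t,B_*)$\\
\bottomrule
\end{tabular}
\end{center}

We have $\sigma^2I\preceq\Sigma\preceq\Omega\preceq\ell^2I$, $\Omega\preceq\chi\Sigma$ and $\frac\tau2\Omega\preceq S\preceq\tau\Omega$.

When $X_t$ is invertible, define a norm on $\R^k$, and a dual norm on families $p=(p_i)_{i\in\mathcal I_t}$ of vectors in $\R^k$, by
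\[
|x|_t=\|\Omega^{1/2}X_tx\|,\qquad[p]_t=\sup_{x\ne0}\frac{(\E(p\cdot x)^2)^{1/2}}{|x|_t}.
\]
A single vector is treated as a constant family. For a scalar family $\phi$, write $\|\phi\|_{L^2}=(\E\phi^2)^{1/2}$. We will repeatedly use
\begin{gather*}
\sigma\|X_tx\|\le\|W_tx\|\le|x|_t\le\min\{\sqrt\chi\|W_tx\|,\ \ell\|X_tx\|\},\\
[\phi p]_t\le\max_i|\phi_i|\,[p]_t,\qquad[\E\phi p]_t\le\|\phi\|_{L^2}[p]_t .
\end{gather*}
For a single vector $p$ we also have $\|p\|\le\ell\|X_t\|[p]_t$.

\textbf{Constants.} Let $c_1$ be a sufficiently small absolute constant. No implicit constant below depends on it. Put $c=c_1^2/16$ and $\zeta^2=15c/R$, and define
\[
\text{(a)}\quad\theta=c_1,\quad\theta_2=\frac{c_1^2}{\kappa\Gamma};\qquad\qquad
\text{(b)}\quad\theta=\frac{c_1}{\tau\chi^2\Lambda^{3/2}},\quad\theta_2=\theta^2 .
\]
Since $\eta+\zeta^2\le c_1^2/R$ and $\chi\le\Theta\le\tau\chi$, in both cases
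\begin{equation}\label{eq:par}
\chi(\eta+\zeta^2)\le\Theta(\eta+\zeta^2)\le\theta_2\le\theta^2,\qquad
\|\Delta_0\|\le\theta_2\Gamma\sqrt{E_0}\le\theta_2 .
\end{equation}
In particular $\eta,\zeta\le\theta\le c_1$. In case (b) we also have
\begin{equation}\label{eq:parb}
\tau\eta\le\theta,\qquad\chi\theta\Lambda\le c_1 .
\end{equation}

We first dispose of the randomness.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for all $0\le t<T$,
\[
\|\Sigma^{-1/2}(\bar b_t-\bar b)\|\le\zeta,\qquad
\|\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}-I\|\le\zeta,\qquad
\|\Omega^{-1/2}\Omega_t\Omega^{-1/2}-I\|\le3\zeta .
\]
\end{lemma}

\begin{proof}
All three quantities vanish if $m=M$. Otherwise we use the following consequence of \cite[Theorem 2.2]{tropp}. Suppose a finite family of positive semidefinite $n\times n$ matrices has mean $I$ and norms at most $\rho$. For $\zeta\in(0,1)$, the mean of $m$ of them, drawn uniformly without replacement, is within $\zeta$ of $I$ except with probability $2n\exp(-m\zeta^2/(3\rho))$.

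Apply this to the outer products of the vectors $(1,\Sigma^{-1/2}(b_i-\bar b))\in\R^{k+1}$, with $\rho=5\kappa^2$. A union bound over $t$ gives the first two inequalities. The third follows from
$\Omega_t-\Omega=\Sigma_t-\Sigma+(\bar b_t-\bar b)\bar b^\top+\bar b(\bar b_t-\bar b)^\top$.
\end{proof}

From now on we work on this event.

\begin{proof}[Proof of Theorem \ref{thm}]
We prove the following hypotheses for $0\le t\le T$ by induction.
\begin{itemize}
\item $\mathcal H_1(t)$: $X_t$ is invertible and $[g_t]_t\le2$.
\item $\mathcal H_2(t)$: $|\Delta_tx|_t\le\theta\|W_tx\|$ and $|\Delta_t^2x|_t\le\theta_2\|W_tx\|$ for all $x\in\R^k$.
\end{itemize}
Write $\mathcal H(t)$ for their conjunction.

At $t=0$ we have $\sigma_{\min}^2(X_0)\ge(1-c)E_0$. In case (a), for $j=1,2$,
\[
|\Delta_0^jx|_0\lesssim\kappa E_0^{-1/2}\|\Delta_0\|^j\|W_0x\|\le c\|\Delta_0\|^{j-1}\|W_0x\|.
\]
With \eqref{eq:par} this gives $\mathcal H_2(0)$. In case (b), $\Delta_0=0$. Next, $\|v_0\|\le\sigma\sqrt{E_0}/2$ gives $[v_0]_0\le0.6$. Hence $[g_0]_0\le1+(1+\theta)[v_0]_0\le2$.

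Now let $1\le n\le T$ and assume $\mathcal H(t)$ for all $t<n$. The lemmas below complete the step in this order.
\begin{itemize}
\item Lemmas \ref{lem:local}--\ref{lem:power} describe a single round $t<n$.
\item Lemma \ref{lem:rate} deduces $\mathcal H_1(n)$ and the bound \eqref{eq:main} for $t\le n$.
\item Lemmas \ref{lem:duhamel}--\ref{lem:closea} deduce $\mathcal H_2(n)$ in case (a).
\item Lemmas \ref{lem:stab}--\ref{lem:closeb} supply the further estimates that give $\mathcal H_2(n)$ in case (b).\qedhere
\end{itemize}
\end{proof}

\subsubsection*{A single round}

In Lemmas \ref{lem:local}--\ref{lem:power} we fix $t$, assume $\mathcal H(t)$, and drop the index $t$ except on sample moments and $\dist_t$. A superscript $+$ refers to round $t+1$, and $D=A^+-A$. The subscripts $s,s'$ count local steps.

Applying $\mathcal H_2(t)$ to eigenvectors gives $\|\Delta\|\le\theta$. Since $\Delta$ is symmetric, it also gives $[\Delta p]\le\theta[p]$. We have $[X^\top\bar b]\le1$ and $[X^\top b]\le2$. The identity
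\begin{equation}\label{eq:v}
v=X^\top\bar b-g+\Delta v
\end{equation}
then yields $[v]\le4$ and $\|v\|\le5\ell$. Finally, $[Vx]\lesssim|x|$, $\|Vx\|\lesssim\ell|x|$ and $|Qx|\lesssim|x|$.

The local iterates start from $(A,v)$ and satisfy
\[
A_{s+1}=A_s+e_sv_s^\top,\qquad v_{s+1}=v_s+z_s,\qquad\text{where } e_s=b-A_sv_s,\quad z_s=A_s^\top e_s .
\]
Let $\Delta_s=I-A_s^\top A_s$ and $\omega_s=v_s\cdot v_{s+1}$. Direct expansion gives
\begin{align}
v_{s+1}&=\Delta_sv_s+A_s^\top b,\label{eq:lv}\\
\Delta_{s+1}&=\Delta_s-z_sv_s^\top-v_sz_s^\top-\|e_s\|^2v_sv_s^\top,\label{eq:lD}\\
e_{s+1}&=(I-A_sA_s^\top-\omega_sI)e_s,\label{eq:le}\\
z_{s+1}&=(\Delta_s-\omega_sI)z_s+(e_s\cdot e_{s+1})v_s,\qquad z_0=X^\top(b-\bar b)+g.\label{eq:lz}
\end{align}

\begin{lemma}[Local updates]\label{lem:local}
For $0\le s\le\tau$ the following hold.
\begin{enumerate}[(i)]
\item For every client, $\|v_s\|,\|e_s\|\lesssim\ell$ and $\|A_s-A\|\lesssim\eta$. Also $\sum_{s<\tau}\max_i\|e_s\|\lesssim\ell(1+\tau\dist_t)$.
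\item $[v_s]\le4$, and $[v_s-X^\top b]\lesssim\theta$ if $s\ge1$.
\item $\sum_{s<\tau}[z_s-\Delta^sz_0]\lesssim\eta$ and $[A^\top e_s-z_s]\lesssim\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\|v_s\|\le5\ell$ and $\|A_s-A\|\le35s\ell^2$. Then $\|A_s\|\le1.2$, $\|\Delta_s\|\le1/4$ and $\|e_s\|\le7\ell$. By \eqref{eq:lv} and the update of $A_s$, both bounds hold at $s+1$.

Let $\Pi_s$ be the orthogonal projector onto $\col(A_s)$. The last $d-k$ rows satisfy $Y_{s+1}=Y_s(I-v_sv_s^\top)$, so $\dist(A_s,B_*)\lesssim\|Y_s\|\le\|Y\|\lesssim\dist_t$. Hence
\[
\|(I-\Pi_s)e_s\|=\|(I-\Pi_s)b\|\lesssim\ell\dist_t .
\]
Since $\|\Pi_s-A_sA_s^\top\|=\|\Delta_s\|$ and $\omega_s=O(\ell^2)$, equation \eqref{eq:le} gives $\|e_{s+1}\|\le\frac12\|e_s\|+O(\ell\dist_t)$. Summing proves (i).

(ii) Suppose $[v_{s'}]\le4$ for $s'\le s$, so that $[z_{s'}]\le8$ for $s'<s$. By \eqref{eq:lD} and (i), every family $p$ satisfies
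\begin{equation}\label{eq:drift}
[(\Delta_s-\Delta)p]\lesssim\tau\ell\max_i\|p_i\| .
\end{equation}
Also $A_s^\top b-X^\top b=\sum_{s'<s}(e_{s'}\cdot b)v_{s'}$ has dual norm $O(\eta)$. Thus \eqref{eq:lv} gives $[v_{s+1}-X^\top b]\le4\theta+O(\eta)$, and so $[v_{s+1}]\le4$.

(iii) By \eqref{eq:lz}, $\|z_{s+1}\|\le\frac12\|z_s\|+O(\ell^3)$. Hence $\sum_{s<\tau}\max_i\|z_s\|\lesssim\ell$. By \eqref{eq:lz} and \eqref{eq:drift},
\[
[z_{s+1}-\Delta^{s+1}z_0]\le\theta[z_s-\Delta^sz_0]+O\bigl(\tau\ell\max_i\|z_s\|+\ell^2\bigr).
\]
Summing gives the first claim. The second follows from $z_s-A^\top e_s=\sum_{s'<s}(e_{s'}\cdot e_s)v_{s'}$.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
\begin{enumerate}[(i)]
\item $|x|_{t+1}=(1+O(\eta))|x|$ and $\|W^+x\|=(1+O(\theta))\|Wx\|$. Moreover, $X^+$ is invertible, $[v^+]_{t+1}\lesssim1$ and $\|\Delta^+\|\lesssim\theta$.
\item $[g^+]_{t+1}\le2\theta[g]+O(\eta+\zeta)$.
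\item $K^+=QKQ+F$, where for all $x,x'$
\[
|x^\top Fx'|\lesssim\theta_2\|Wx\|\|Wx'\|+\bigl(\eta+\zeta^2+[g]^2+\tau\eta\dist_t^2\bigr)|x|\,|x'| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $D=\sum_{s<\tau}\E e_sv_s^\top$, Lemma \ref{lem:local} gives
\begin{equation}\label{eq:D}
\|Dx\|\lesssim\tau\ell|x|,\qquad\text{hence}\qquad\|\Omega^{1/2}(X^+-X)x\|\lesssim\eta|x|\le\eta\sqrt\chi\|Wx\| .
\end{equation}
With \eqref{eq:par}, this proves the two norm comparisons and the invertibility of $X^+$. The remaining claims follow by averaging the bounds on $v_\tau$ and $A_\tau-A$.

(ii) We have
\[
g^+=g-G(v^+-v)+D^\top(\bar b-A^+v^+)-A^\top Dv^+ .
\]
The third term has dual norm $O(\eta)$ by \eqref{eq:D}. So does $A^\top Dv^+=\sum_s\E(v_s\cdot v^+)A^\top e_s$, because $[A^\top e_s]\lesssim1$. By Lemmas \ref{lem:conc} and \ref{lem:local},
\begin{equation}\label{eq:dv}
[\E z_0-g]\le\zeta,\qquad\Bigl[v^+-v-\sum_{s<\tau}\Delta^sg\Bigr]\lesssim\eta+\zeta .
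\end{equation}
As $G\sum_{s<\tau}\Delta^s=I-\Delta^\tau$, we obtain $[g^+-\Delta^\tau g]\lesssim\eta+\zeta$. Part (i) converts this to the norm of round $t+1$.

(iii) By \eqref{eq:lD}, local step $s$ changes $\Delta_s+v_sv_s^\top$ by $z_sz_s^\top-\|e_s\|^2v_sv_s^\top$. Averaging then adds
$\E(A_\tau-A)^\top(A_\tau-A)-D^\top D$ and subtracts $\E(v_\tau-v)(v_\tau-v)^\top-(v^+-v)(v^+-v)^\top$. The terms with equal local indices cancel, leaving the exact identity
\begin{equation}\label{eq:exact}
K^+=K-\sum_{s\ne s'}\E z_sz_{s'}^\top+\sum_{s\ne s'}\E(e_s\cdot e_{s'})v_sv_{s'}^\top-D^\top D+(v^+-v)(v^+-v)^\top ,
\end{equation}
where $0\le s,s'<\tau$.

Say that a matrix has size $a$ if its bilinear form is $O(a|x||x'|)$. By Lemma \ref{lem:local}(i) and (ii), the second sum and $D^\top D$ have size $\ell^2(1+\tau\dist_t)^2\lesssim\eta+\tau\eta\dist_t^2$. By \eqref{eq:dv}, the last term has size $[g]^2+\zeta^2+\eta^2$.

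In the first sum, replacing every $z_s$ by $\Delta^sz_0$ makes an error of size $\eta$, by Lemma \ref{lem:local}(iii) and $\sum_s[\Delta^sz_0]\lesssim1$. Replacing $\E z_0z_0^\top$ by $V$ then makes an error of size $\zeta[g]+[g]^2$. What remains is $\sum_{s\ne s'}\Delta^sV\Delta^{s'}$. The pairs $(0,1)$ and $(1,0)$ contribute $V\Delta+\Delta V$, and every other pair has an index at least $2$. By $\mathcal H_2(t)$,
\[
\|W\Delta^sx\|\le\theta^s\|Wx\|\quad(s\ge0),\qquad\|W\Delta^sx\|\le\theta_2\theta^{s-2}\|Wx\|\quad(s\ge2).
\]
So the other pairs contribute $O(\theta_2\|Wx\|\|Wx'\|)$ in total. Finally,
\[
K-V\Delta-\Delta V=QKQ+Vvv^\top+vv^\top V-VKV,
\]
and the last three terms have size $\ell^2\le\eta$.
\end{proof}

\begin{lemma}[Power iteration]\label{lem:power}
There are $k\times k$ matrices $P,\Psi,N$ such that
\[
X^+=XP+\Psi,\qquad Y^+=YP,\qquad\Psi=S^{1/2}(I+N)S^{1/2}X^+,
\]
with $\|N\|\lesssim\theta+[g]$ and $[(I-P)x]\lesssim\tau|x|$ for all $x$. Consequently, $J=I-S^{1/2}(I+N)S^{1/2}$ satisfies $XP=JX^+$ and $Z^+=ZJ$.
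\end{lemma}

\begin{proof}
Given $x$, define for each client
\[
x^{(\tau)}=x,\qquad a_s=v_s\cdot x^{(s+1)},\qquad x^{(s)}=x^{(s+1)}-a_sv_s .
\]
Then $A_{s+1}x^{(s+1)}=A_sx^{(s)}+a_sb$. The linear maps $Px=\E x^{(0)}$ and $\Psi x=\sum_{s<\tau}\E a_sb$ therefore satisfy the first two identities.

We have $a_s=v_s\cdot x-\sum_{s'>s}(v_s\cdot v_{s'})a_{s'}$. Taking the maximum of the $L^2$ norms over $s$ gives $\|a_s\|_{L^2}\lesssim|x|$, and then $\|a_s-v_s\cdot x\|_{L^2}\lesssim\eta|x|$. The bound on $(I-P)x=\sum_s\E a_sv_s$ follows.

Put $y=X^+x$. Lemma \ref{lem:local}(ii), \eqref{eq:v} and \eqref{eq:D} give
\[
\|a_s-b\cdot y\|_{L^2}\lesssim\theta|x|\quad(s\ge1),\qquad\|a_0-\bar b\cdot y\|_{L^2}\lesssim(\theta+[g])|x| .
\]
Every scalar family $\phi$ satisfies $\|\Omega^{-1/2}\E\phi b\|\le2\|\phi\|_{L^2}$. We use this to compare $\Psi x$ with $(\tau-1)\Omega_ty+\bar b_t(\bar b\cdot y)$, and Lemma \ref{lem:conc} to compare the latter with $Sy$. The result is
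\[
\|\Omega^{-1/2}(\Psi x-Sy)\|\lesssim\tau(\theta+[g])\|\Omega^{1/2}y\| .
\]
Since $\frac\tau2\Omega\preceq S\preceq\tau\Omega$, the matrix $N=S^{-1/2}(\Psi(X^+)^{-1}-S)S^{-1/2}$ has the stated norm. Finally, $XP=X^+-\Psi=JX^+$ and $Z^+=YP(X^+)^{-1}=ZJ$.
\end{proof}

\subsubsection*{Across rounds}

For the rest of the proof, assume $\mathcal H(t)$ for all $t<n$. Subscripts again denote rounds.

\begin{lemma}\label{lem:rate}
$\mathcal H_1(n)$ holds, and $[g_t]_t\lesssim(2\theta)^t+\eta+\zeta$ for $t\le n$. For $1\le t<n$ we have $\|N_t\|\lesssim\theta$ and
\begin{equation}\label{eq:J}
\|J_ty\|^2\le\|y\|^2-\|S^{1/2}y\|^2\qquad\text{for all }y .
\end{equation}
For $0\le t\le n$,
\begin{equation}\label{eq:Z}
\dist_t^2\le\|Z_t\|^2\le\frac{2(1-E_0)}{E_0}(1-\beta)^t,\qquad\|x\|\lesssim E_0^{-1/2}\|X_tx\| .
\end{equation}
\end{lemma}

\begin{proof}
Iterating Lemma \ref{lem:avg}(ii) gives the bound on $g_t$. In particular $[g_t]_t\lesssim\theta$ for $t\ge1$, which gives $\mathcal H_1(n)$ and $\|N_t\|\lesssim\theta$. With $q=S^{1/2}y$ and $\|N_t\|\le1/4$,
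\[
\|J_ty\|^2\le\|y\|^2-\tfrac32\|q\|^2+2\eta\|q\|^2,
\]
which proves \eqref{eq:J}. Thus $\|J_t\|^2\le1-\beta$ for $t\ge1$, while $\|J_0\|\le1+O(\eta)$.

The norm $\|Z_t\|$ is the tangent of the largest principal angle, so $\|Z_0\|^2=(1-E_0)/E_0$. As $\beta\le\eta$, the first part of \eqref{eq:Z} follows. The second follows from $\|x\|^2\lesssim\|A_tx\|^2\le(1+\|Z_t\|^2)\|X_tx\|^2$.
\end{proof}

For $x\in\R^k$ define its backward trajectory by $x_n=x$ and $x_t=Q_tx_{t+1}$. Since $\frac12W_t^\top W_t\preceq V_t\preceq I$,
\begin{equation}\label{eq:Q}
\|Q_tp\|^2\le\|p\|^2-\tfrac12\|W_tp\|^2\qquad\text{for all }p .
\end{equation}
For a set of times $\mathcal T\subseteq[n]$, put
\[
\|x\|_{\mathcal T}^2=\sum_{t\in\mathcal T}\|W_tx_t\|^2+\ell^{-2}\max_{t\in\mathcal T}|x_t|_t^2 .
\]
By Lemma \ref{lem:avg}(i), the norms attached to rounds $t$ and $t+1$ agree within a factor of $2$. We use this without further comment.

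\begin{lemma}\label{lem:duhamel}
For every partition of $[n]$ into sets $\mathcal T$, and all $x,x'$,
\[
|x^\top\Delta_nx'|\le\|\Delta_0\|\|x\|\|x'\|+O(\theta_2)\sum_{\mathcal T}\|x\|_{\mathcal T}\|x'\|_{\mathcal T}.
\]
\end{lemma}

\begin{proof}
Unrolling Lemma \ref{lem:avg}(iii) gives
\[
x^\top\Delta_nx'=x_0^\top\Delta_0x_0'+(v_0\cdot x_0)(v_0\cdot x_0')-(v_n\cdot x)(v_n\cdot x')+\sum_{t=1}^nx_t^\top F_{t-1}x_t' .
\]
The first term is at most $\|\Delta_0\|\|x\|\|x'\|$ by \eqref{eq:Q}. The next two are $O(|x_1|_1|x_1'|_1+|x_n|_n|x_n'|_n)$. They are covered by the maxima in $\|\cdot\|_{\mathcal T}$, because $\ell^2\le\theta_2$. By Lemma \ref{lem:rate} and \eqref{eq:par},
\[
|x_t^\top F_{t-1}x_t'|\lesssim\theta_2\|W_tx_t\|\|W_tx_t'\|+\bigl(4^{-t}+\tau\eta\dist_{t-1}^2\bigr)|x_t|_t|x_t'|_t .
\]
Apply Cauchy--Schwarz on each $\mathcal T$ to the first part, and use the maxima for the summable coefficients $4^{-t}$.

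There are two ways to bound the terms containing $\dist_{t-1}^2$. Using $\dist_{t-1}\le1$ and $|x|_t\le\sqrt\chi\|W_tx\|$ gives the coefficient $\eta\tau\chi$. Using the maxima and \eqref{eq:Z} gives the coefficient
\[
\ell^2\tau\eta\sum_{t\ge0}\min\{1,2E_0^{-1}(1-\beta)^t\}\lesssim\frac{\ell^2\tau\eta}\beta\log\frac e{E_0}\lesssim\eta\kappa^2\log\frac e{E_0}.
\]
The smaller of the two is $O(\eta\Theta)=O(\theta_2)$.
\end{proof}

The trajectory $x_t$ governs the error, but it is a different trajectory that the power iteration controls. Define $u_n=x$ and $u_t=P_tu_{t+1}$, and put $y_t=X_tu_t$ and $q_t=S^{1/2}y_t$. Lemma \ref{lem:power} gives $y_t=J_ty_{t+1}$.

\begin{lemma}[Comparison of trajectories]\label{lem:compare}
For every $x$ and $j\in[n]$:
\begin{enumerate}[(i)]
\item $\|x\|_{[j]}\lesssim\|x_j\|$;
\item $\|x\|_{[n]}\lesssim\Gamma\|X_nx\|$;
\item $\|x\|_{\{j,\dots,n\}}^2\lesssim\tau\chi\,(n-j+\ell^{-2})\max_{j\le t\le n}\|q_t\|^2$.
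\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by summing \eqref{eq:Q} and using $|x_t|_t\lesssim\ell\|x_t\|$.

Let $p_t=x_t-u_t$. Then $p_n=0$ and $p_t=Q_tp_{t+1}+f_t$, where $f_t=(I-P_t-V_t)u_{t+1}$. Lemma \ref{lem:power} gives $[f_t]_t\lesssim\tau|u_{t+1}|_t\lesssim\sqrt\tau\|q_{t+1}\|$. Therefore
\[
\|f_t\|\lesssim\sqrt\eta\|q_{t+1}\|,\qquad|f_t\cdot Q_tp_{t+1}|\lesssim\sqrt{\tau\chi}\,\|q_{t+1}\|\|W_tp_{t+1}\| .
\]
By \eqref{eq:Q},
\[
\|p_t\|^2+\tfrac12\|W_tp_{t+1}\|^2\le\|p_{t+1}\|^2+2f_t\cdot Q_tp_{t+1}+\|f_t\|^2 .
\]
The cross term is at most $\frac14\|W_tp_{t+1}\|^2+O(\tau\chi\|q_{t+1}\|^2)$. It is also at most $2\|f_t\|\sum_{t'>t}\|f_{t'}\|$, because each $Q_{t'}$ is a contraction. Sum over $t$ with either bound, and use $\|W_jp_j\|\lesssim\|p_j\|$ for the endpoint. This gives
\begin{equation}\label{eq:p}
\max_{j\le t\le n}\|p_t\|^2+\sum_{t=j}^n\|W_tp_t\|^2\lesssim\min\Bigl\{\tau\chi\sum_{t=j+1}^n\|q_t\|^2,\ \ \eta\Bigl(\sum_{t=j+1}^n\|q_t\|\Bigr)^2\Bigr\}.
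\end{equation}
Now $x_t=u_t+p_t$, $\|W_tu_t\|\le|u_t|_t\le\|q_t\|$ and $|p_t|_t\lesssim\ell\|p_t\|$. Together with \eqref{eq:p}, these prove (iii).

For (ii), inequality \eqref{eq:J} gives $\|y_t\|\le\|y_n\|$ and $\sum_{t=1}^n\|q_t\|^2\lesssim\|y_n\|^2$. Combined with $\|q_t\|\ge\sqrt\beta\|y_t\|$, it also gives $\|y_t\|-\|y_{t-1}\|\ge\frac12\sqrt\beta\|q_t\|$ for $t\ge2$. So $\sum_{t=2}^n\|q_t\|\le2\|y_n\|/\sqrt\beta$. Since $\eta/\beta\le2\kappa^2$ and $|u_t|_t\le\ell\|y_t\|$, inequality \eqref{eq:p} with $j=1$ yields
\[
\|x\|_{[n]}^2\lesssim\min\{\tau\chi,\kappa^2\}\|X_nx\|^2 .
\]
The remaining bound $\|x\|_{[n]}\lesssim E_0^{-1/2}\|X_nx\|$ follows from (i) and \eqref{eq:Z}.
\end{proof}

\begin{lemma}\label{lem:closea}
In case (a), $\mathcal H_2(n)$ holds.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:duhamel} with the single set $[n]$. Bounding both test vectors by Lemma \ref{lem:compare}(i) gives $\|\Delta_n\|\lesssim\theta_2$. Bounding one of them by Lemma \ref{lem:compare}(ii), and using \eqref{eq:par} and \eqref{eq:Z} for the initial term, gives $\|\Delta_nx\|\lesssim\theta_2\Gamma\|X_nx\|$. Hence
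\[
|\Delta_nx|_n\lesssim\ell\|\Delta_nx\|\lesssim\kappa\Gamma\theta_2\|W_nx\|=c_1\theta\|W_nx\|,\qquad
|\Delta_n^2x|_n\lesssim\ell\|\Delta_n\|\|\Delta_nx\|\lesssim c_1^2\theta_2\|W_nx\| .
\]
For small $c_1$ these are the required inequalities.
\end{proof}

\subsubsection*{The larger step size}

We now assume case (b). The first lemma is a general fact about perturbed linear recursions.

\begin{lemma}\label{lem:stab}
There is an absolute constant $c_2>0$ such that the following holds. Let $0\preceq H\preceq\eta I$, let $1\le h\le2\sigma^{-2}$ be an integer, and let $0\le\lambda\le\min\{1/2,\Lambda/h\}$. Suppose that for $0\le j<h$,
\[
r_{j+1}=(I-H)r_j+H\xi_j+\xi_j',\qquad\|\xi_j\|\le\frac{c_2}\Lambda\|r_j\|,\qquad\|\xi_j'\|\le\frac{c_2}h\|r_j\| .
\]
Let $\Pi_<$ be the spectral projector of $H$ onto eigenvalues less than $\lambda$. Then
\[
\|r_h\|\le2(1-\lambda)^h\|r_0\|+2\|\Pi_<r_h\| .
\]
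In particular, $\lambda=0$ gives $\|r_h\|\le2\|r_0\|$.
\end{lemma}

\begin{proof}
Put $\gamma=1-\lambda$, $\Pi_\ge=I-\Pi_<$ and $\rho=\max_{j\le h}\gamma^{-j}\|r_j\|$. An eigenvalue $a\ge\lambda$ of $H$ satisfies $(1-a)/\gamma\le1-(a-\lambda)$. Hence
\[
a(1-a)^j\gamma^{-j}\le\lambda+\min\{\eta,1/(j+1)\}.
\]
As $\eta h\le2\tau\kappa^2$,
\[
\sum_{j<h}\gamma^{-j}\|H(I-H)^j\Pi_\ge\|\lesssim\lambda h+\log(e+\eta h)\lesssim\Lambda .
\]
Also $\|(I-H)^j\Pi_\ge\|\le\gamma^j$. Solving the recursion forward from time $0$ therefore gives
\[
\gamma^{-j}\|\Pi_\ge r_j\|\le\|r_0\|+O(c_2)\rho .
\]
On the range of $\Pi_<$ we have $\|H\|\le\lambda$ and $\|(I-H)^{-1}\|\le\gamma^{-1}$. Solving backward from time $h$ gives
\[
\gamma^{-j}\|\Pi_<r_j\|\le\gamma^{-h}\|\Pi_<r_h\|+2h\Bigl(\frac{c_2\lambda}\Lambda+\frac{c_2}h\Bigr)\rho .
\]
Adding the two bounds and taking $c_2$ small yields $\rho\le2\|r_0\|+2\gamma^{-h}\|\Pi_<r_h\|$.
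\end{proof}

Let $\Pi_t$ be the orthogonal projector onto $\col(A_t)$, and put
\[
U_t=B_*^\top(I-\Pi_t)B_*=I-X_tG_t^{-1}X_t^\top .
\]
The next lemma shows that the directions in which the tasks are large are learned early.

\begin{lemma}\label{lem:gapfree}
If $t\le n$ and $h$ is an integer with $1\le h\le\min\{t-1,2\sigma^{-2}\}$, then $\|S^{1/2}U_tS^{1/2}\|\lesssim\Lambda/h$.
\end{lemma}

\begin{proof}
The left side is at most $\eta$, so we may assume $\lambda:=\Lambda/h\le1/2$. It equals the maximum of $\|S^{1/2}\nu_1\|^2$ over unit vectors $(\nu_1,\nu_2)\in\R^k\times\R^{d-k}$ orthogonal to $\col(A_t)$. Any such vector has $\nu_1=-Z_t^\top\nu_2$.

Put $r_j=S^{1/2}Z_{t-h+j}^\top\nu_2$. By Lemma \ref{lem:power},
\[
r_{j+1}=(I-S)r_j-SN_{t-h+j}^\top r_j .
\]
Since $t-h\ge1$, Lemma \ref{lem:rate} and \eqref{eq:parb} give $\|N_{t-h+j}\|\lesssim c_1/\Lambda$. So Lemma \ref{lem:stab} applies with $H=S$. We have $\|\Pi_<r_h\|\le\sqrt\lambda\|\nu_1\|\le\sqrt\lambda$. By \eqref{eq:Z},
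\[
(1-\lambda)^h\|r_0\|\le e^{-\Lambda}\sqrt{2\eta/E_0}\le\sigma\lesssim h^{-1/2}.
\]
Thus $\|S^{1/2}\nu_1\|=\|r_h\|\lesssim\sqrt{\Lambda/h}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $h$ is an integer with $1\le h\le\min\{n-1,2\sigma^{-2}\}$, then $\|W_nQ_{n-1}\cdots Q_{n-h}\|^2\lesssim\sqrt\chi\,\Lambda/h$.
\end{lemma}

\begin{proof}
Let $p_{n-h}$ be a unit vector, and put $p_{t+1}=Q_tp_t$ and $r_t=W_tp_t$. We must bound $\|r_n\|$. By \eqref{eq:Q},
\begin{equation}\label{eq:energy}
\sum_{t=n-h}^{n-1}\|r_t\|^2\le2 .
\end{equation}
We will show that $r_t$ cannot grow quickly, which turns this into a bound at the last time.

Fix $t\in\{n-h,\dots,n-1\}$, so that $t\ge1$. Use the notation for a single round, with $p=p_t$ and $x=Qp$. Lemma \ref{lem:power} gives $Dx=A(P-I)x+B_*\Psi x$. Splitting $Dx$ along $\col(A)$ and its complement yields $(X^+-X)x=U\Psi x+XG^{-1}A^\top Dx$. Hence
\begin{equation}\label{eq:split}
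X^+x-Xp=U\Psi x+XG^{-1}(-X^\top\Sigma Xp+f),\qquad f=A^\top Dx+\Delta Vp-X^\top(\Sigma_t-\Sigma)Xp .
\end{equation}

We claim that $[f]\lesssim\theta|p|$. For the last two terms of $f$ this follows from $\mathcal H_2(t)$ and Lemma \ref{lem:conc}. For the first, write
\[
A^\top Dx=(v\cdot x)\E z_0+\sum_{1\le s<\tau}\E(v_s\cdot x)A^\top e_s .
\]
Here $[\E z_0]\le[g]+\zeta\lesssim\theta$. Lemma \ref{lem:local}(iii) and \eqref{eq:parb} give $\sum_{1\le s<\tau}[A^\top e_s]\lesssim\theta+\tau\eta\lesssim\theta$. This proves the claim.

We can therefore write $f=X^\top\Omega^{1/2}\phi$ with $\|\phi\|=[f]\lesssim\theta|p|$. Multiply \eqref{eq:split} by $\Sigma^{1/2}$ and use $XG^{-1}X^\top=I-U$. This gives
\[
r_{t+1}=(I-\Sigma)r_t+\Sigma\xi_t+\xi_t',\qquad
\xi_t=\Sigma^{-1/2}\Omega^{1/2}\phi,\qquad
\xi_t'=\Sigma^{1/2}U\bigl(\Psi x+\Sigma^{1/2}r_t-\Omega^{1/2}\phi\bigr).
\]
Since $|p|\le\sqrt\chi\|r_t\|$, $\|\Omega^{-1/2}\Psi x\|\lesssim\tau|p|$ and $\|\Sigma^{1/2}U\Omega^{1/2}\|\lesssim\tau^{-1}\|S^{1/2}US^{1/2}\|$,
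\[
\|\xi_t\|\lesssim\chi\theta\|r_t\|\le\frac{c_1}\Lambda\|r_t\|,\qquad\|\xi_t'\|\lesssim\sqrt\chi\,\|S^{1/2}U_tS^{1/2}\|\,\|r_t\| .
\]

Let $h'=\lfloor c_3h/(\sqrt\chi\Lambda)\rfloor$ for a small absolute constant $c_3\le1/2$. If $h'=0$, the lemma follows from $\|r_n\|\lesssim\ell$. Otherwise $h\ge2$, and Lemma \ref{lem:gapfree} applies with window $\lfloor h/2\rfloor$ at each $t\in\{n-h',\dots,n-1\}$. For small $c_3$ it gives $\|\xi_t'\|\le c_2\|r_t\|/h'$ at these times. By \eqref{eq:energy}, one of these times has $\|r_t\|^2\le2/h'$. Apply Lemma \ref{lem:stab} from that time, with $H=\Sigma$ and $\lambda=0$. It gives $\|r_n\|^2\le8/h'\lesssim\sqrt\chi\Lambda/h$.
\end{proof}

\begin{lemma}\label{lem:closeb}
In case (b), $\mathcal H_2(n)$ holds.
\end{lemma}

\begin{proof}
Fix $x$. The sequence $q_t$ of Lemma \ref{lem:compare} satisfies $q_t=(I-S)q_{t+1}-SN_tq_{t+1}$. Apply Lemma \ref{lem:stab} in reversed time with $\lambda=0$. It gives $\|q_t\|\le2\|q_n\|\lesssim\sqrt{\tau\chi}\|W_nx\|$ whenever $t\ge1$ and $n-t\le2\sigma^{-2}$. So by Lemma \ref{lem:compare}(iii),
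\begin{equation}\label{eq:first}
\|x\|_{(n-h,n]\cap[n]}\lesssim\tau\chi\sqrt h\,\|W_nx\|\qquad\text{for }\ell^{-2}\le h\le2\sigma^{-2}.
\end{equation}

Take $x'=X_n^\top\Omega^{1/2}a$ with $\|a\|=1$, so that $|\Delta_nx|_n=\sup_ax^\top\Delta_nx'$. Then $\|x'\|\lesssim\ell$, and $x'=W_n^\top a'$ with $\|a'\|\le\sqrt\chi$. Lemma \ref{lem:compare}(i) and the transpose of the bound in Lemma \ref{lem:smooth} give
\begin{equation}\label{eq:second}
\|x'\|_{[n]}\lesssim\ell,\qquad\|x'\|_{[n-h]}\lesssim\chi\sqrt{\Lambda/h}\quad\text{for }1\le h\le\min\{n-1,2\sigma^{-2}\}.
\end{equation}

Let $h_j=2^j\lceil\ell^{-2}\rceil$, and let $j_*$ be the least $j\ge0$ with $h_j\ge\sigma^{-2}$. Then $h_{j_*}\le2\sigma^{-2}$ and $j_*\lesssim\Lambda$. Partition $[n]$ by intersecting it with the intervals
\[
(n-h_0,n],\qquad(n-h_j,n-h_{j-1}]\quad(1\le j\le j_*),\qquad(0,n-h_{j_*}],
\]
and discarding empty sets. Each resulting set satisfies
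\[
\|x\|_{\mathcal T}\|x'\|_{\mathcal T}\lesssim\tau\chi^2\sqrt\Lambda\,\|W_nx\| .
\]
For all but the last interval, this is the product of \eqref{eq:first} and \eqref{eq:second}. For the last, replace \eqref{eq:first} by Lemma \ref{lem:compare}(ii), which gives $\|x\|_{[n]}\lesssim\sqrt{\tau\chi}\,\sigma^{-1}\|W_nx\|\le\sqrt{\tau\chi h_{j_*}}\|W_nx\|$.

As $\Delta_0=0$, Lemma \ref{lem:duhamel} now yields
\[
|\Delta_nx|_n\lesssim\theta^2\tau\chi^2\Lambda^{3/2}\|W_nx\|=c_1\theta\|W_nx\| .
\]
For small $c_1$ this is the first inequality of $\mathcal H_2(n)$. Applying it twice gives the second, since $\theta_2=\theta^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Write $\sqrt\alpha B_0=\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi\in\R^{d\times k}$ is standard Gaussian. Then $E_0\ge\sigma_{\min}^2(B_*^\top\Xi)/\|\Xi\|_F^2$. The distance from each row of $B_*^\top\Xi$ to the span of the other rows is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\delta$ all $k$ distances exceed $\delta/k$, and then $\sigma_{\min}(B_*^\top\Xi)\ge\delta k^{-3/2}$. By Markov's inequality, $\|\Xi\|_F^2\le dk/\delta$ with probability at least $1-\delta$.

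On both events, $E_0\ge\delta^3/(dk^4)$. For fixed $\tau$, case (a) then has $R=O(\kappa\chi^{3/2})$ and case (b) has $R=O(\chi^5\log^3(\kappa d/\delta))$. Apply Theorem \ref{thm} in the case with the smaller $R$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Let $\mathsf e_j$ denote the standard basis vectors. Take $M=2\kappa^2$ clients in opposite pairs. There is one pair with heads $\pm L\mathsf e_j$ for each $2\le j\le k$, and all remaining pairs have heads $\pm L\mathsf e_1$. Then $\bar w_*=0$ and $\Sigma_*=L^2\operatorname{diag}(\pi_1,\dots,\pi_k)$, where $\pi_1\ge1/2$ and $\pi_j=\kappa^{-2}$ for $j\ge2$. So we may take $\mu=L/\kappa$, and $\chi=1$.

Let $\hat B_0$ have first column $(\mathsf e_1+\mathsf e_{k+2})/\sqrt2$, last column $\sqrt{E_0}\,\mathsf e_k+\sqrt{1-E_0}\,\mathsf e_{k+1}$, and $j$-th column $\mathsf e_j$ otherwise. Its overlap is $E_0$, and its columns are supported on disjoint blocks of coordinates.

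Starting from head $0$, a client with task $\pm L\mathsf e_j$ changes only coordinate $j$ of the head and only column $j$ of the representation, within its block. Opposite clients return the same representation and opposite heads. By induction, $v_t=0$ and the block structure persists. Let $\rho_t$ be the ratio of entries $k+1$ and $k$ in the last column of $A_t$. Then $\rho_0\ge(2E_0)^{-1/2}$. If $\dist_T\le\epsilon\le1/4$, then $|\rho_T|\le\epsilon/\sqrt{1-\epsilon^2}$, and so
\begin{equation}\label{eq:need}
\log\frac{\rho_0}{|\rho_T|}\ge\log\frac1{2\epsilon\sqrt{E_0}}\ge\frac12\log\frac1{\epsilon E_0}.
\end{equation}

(i) The first row of $Z_t$ is $\rho_t\mathsf e_k^\top$, and $S$ is diagonal with $S_{kk}=\beta$. By Lemma \ref{lem:power},
\[
\rho_{t+1}=\rho_t\bigl(1-\beta(1+(N_t)_{kk})\bigr)\ge\rho_te^{-O(\beta)} .
\]
Together with \eqref{eq:need}, this proves (i).

(ii) Let $\tau=2$ and $j\in\{1,k\}$. Let $x$ and $y$ be the entries of column $j$ inside and outside $\col(B_*)$. One round maps them to
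\[
x^+=x\bigl(1+a(1-x^2)\bigr),\qquad y^+=y(1-ax^2),\qquad a=\pi_j\alpha^2L^2 .
\]

Suppose $\alpha^2L^2\ge8$. For the first column, $a\ge4$. After one round, $x^2\ge9/2$ and $|y/x|=(a-2)/(a+2)\ge1/3$. Whenever $x^2\ge2$ we have $1\le ax^2-a-1<ax^2-1$, so neither $|x|$ nor $|y/x|$ decreases afterward. Thus $\dist_t\ge1/\sqrt{10}>1/4$ for all $t$, contrary to the hypothesis.

Hence $\alpha^2L^2<8$, and for the last column $a<8/\kappa^2\le1/2$. The map $x\mapsto x^+$ is then increasing on $[0,1]$ and fixes both endpoints, so $x$ remains in $(0,1]$. Therefore
\[
\frac{\rho_{t+1}}{\rho_t}=1-\frac a{1+a(1-x^2)}\ge1-a\ge e^{-16/\kappa^2}.
\]
By \eqref{eq:need}, $T\ge\frac{\kappa^2}{32}\log\frac1{\epsilon E_0}$.
\end{proof}

\end{document}
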